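# Dimension-free Bounds on the Robustness of Decision Diagrams and Their Application to Binary Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary neural network can be verified by compiling it into a small decision diagram and then measuring its robustness, the number of input bits that must be flipped to change the output. We ask how robust a function with a small diagram can be. For a balanced function of $n$ uniformly random bits, classical isoperimetry shows that an $\Omega(1/\sqrt n)$ fraction of the inputs have robustness one, and that the average robustness is $O(\sqrt n)$.

We prove bounds in which $n$ does not appear. If the function has width $w$ with respect to some variable ordering, or even some variable tree, then an $\Omega(1/w)$ fraction of the inputs have robustness one. If it has an ordered diagram of width $w$, then its average robustness is $O(w^2)$, with exponential tails. If it has a read-once diagram of size $s$, then its average robustness is at most $2.35\,s^{1/3}$. The first and third bounds are optimal up to constant factors, and the second cannot be improved below order $w$. Aligned diagrams, which may read a variable repeatedly, obey none of the three.

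**Keywords:** Binary decision diagram · Robustness · Isoperimetry · Verification.

## 1 Introduction

Compilation makes it possible to answer questions about a neural network (NN) exactly. Shi et al. [2] compile binary NNs into ordered binary decision diagrams (OBDDs) and sentential decision diagrams (SDDs). From these they compute the *model-based robustness* $MR(f)$, the average Hamming distance from an input to the opposite class. Tang, Hatano and Takimoto [1] introduce aligned BDDs (ABDDs) to make the intermediate representations smaller, and they report sizes and robustness values side by side.

In both papers, size is the cost of verification and robustness is its outcome. We ask whether the two constrain each other: *can a classifier be both robust and compactly compiled?*

Nearly constant functions are trivially robust, so the question concerns functions whose two classes are both substantial. The known general answer comes from isoperimetry on the cube, and it deteriorates as $n$ grows. It leaves open whether a long diagram of constant width can be arbitrarily robust, for example by composing weakly robust pieces over many scales.

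We show that this is impossible for OBDDs. If a set $A\subseteq\{-1,1\}^n$ is accepted by an OBDD of width $w$, then for a uniformly random $x$ and all $k\ge0$,
$$\Pr\{x\in A\}\cdot\Pr\{dis(x,A)\ge k\}\le 2e^{-ck/w^2},$$
where $c>0$ is an absolute constant. The main step is a vertex-isoperimetric inequality with optimal dependence on $w$, which also holds for the variable trees that underlie SDDs. We further determine, up to a constant factor, the largest robustness of a read-once diagram of a given size.

**Table 1.** Robustness $r_f$ of balanced functions.

| Representation | Quantity | Bound | Example |
|---|---|---|---|
| Any function [3] | $\Pr\{r_f=1\}$ | $\Omega(1/\sqrt n)$ | $O(1/\sqrt n)$ |
| Any function [3] | $MR$ | $O(\sqrt n)$ | $\Omega(\sqrt n)$ |
| Vtree width $w$ (Theorem 2) | $\Pr\{r_f=1\}$ | $\ge 1/(432w)$ | $\le 16/w$ |
| OBDD of width $w$ (Theorem 4) | $MR$ | $O(w^2)$ | $\ge w/64$ |
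| Read-once BDD of size $s$ (Theorem 6) | $MR$ | $\le2.35\,s^{1/3}$ | $\Omega(s^{1/3})$ |
| ABDD of size $s$ (from [16, 17]) | $MR$ | $O(s^{1/2})$ | $s^{1/2-o(1)}$ |

Section 2 fixes the definitions. Sections 3, 4 and 5 present the three bounds, Section 6 gives the examples, and Section 7 concludes. The proofs are in the Appendix.

**Related work.** The dimension-dependent bounds follow from Harper's theorem [3]. Diochnos et al. [4] applied such bounds to adversarial examples. Talagrand [5] and Eldan and Gross [6] relate the vertex boundary to sensitivity and influences. Width does not control these quantities, since parity has width two.

The closest result we know is due to Braverman, Rao, Raz and Yehudayoff [7]. It concerns *regular* OBDDs, in which every non-initial node has in-degree two. If such a diagram of width $w$ accepts anything, then it accepts a string within distance $w$ of any given one. This fails without regularity, as the conjunction of all variables shows. Theorem 4 is an average-case counterpart for all OBDDs. Work on the coin problem [8, 9] studies random rather than adversarial perturbations, and its bounds depend on $n$.

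Two ideas below have earlier sources. Section 5 adapts the "spread" potential of Paterson et al. [10], which compares two independent samples and gives the cube root in the overhang problem. Lemma 1 is in the spirit of the Friedgut–Kalai–Naor theorem [11], in that it extracts a strict gain when a Boolean function depends substantially on two groups of variables.

## 2 Preliminaries

### 2.1 Diagrams and width

We consider functions $f:\{-1,1\}^n\to\{0,1\}$ on uniformly random inputs. Write $\mu=\mathbb Ef$ and $V=\operatorname{Var}f=\mu(1-\mu)$. We call $f$ *balanced* if $\mu=1/2$. Let $z_+=\max(z,0)$.

A BDD is a rooted directed acyclic graph with a $0$-leaf and a $1$-leaf. Each inner node $v$ tests a variable and has children $v^{-1}$ and $v^{+1}$. The *size* is the number of inner nodes. A BDD is *read-once* if no path tests a variable twice. It is an *ABDD* [1] if nodes of equal depth test the same variable.

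**Definition 1 (OBDD width).** An *OBDD of width $w$* has one layer for each variable, in some order. A layer has at most $w$ nodes, all testing its variable, and each edge goes to the next layer or to a leaf.

A *vtree* is a rooted full binary tree whose leaves are the variables. We identify each of its nodes with the set of variables below it.

**Definition 2 (Vtree width).** Let $w\ge1$. The function $f$ has *vtree width at most $w$* if there is a vtree such that, for every internal node $X$, the assignments to $X$ produce at most $w$ distinct nonconstant subfunctions of $f$.

This is essentially the factor width of Bova and Szeider [12], except that we do not count constants. An OBDD of width $w$ gives vtree width at most $w$, by taking the prefixes of the ordering as internal nodes.

Fixing variables does not increase vtree width. Indeed, delete the fixed leaves and contract the nodes with one child. The subfunctions at a remaining node are then obtained from the old ones by one common restriction.

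### 2.2 Robustness

Let $dis$ denote Hamming distance, and let $d_f(x)=dis(x,f^{-1}(1))$, which is $\infty$ if $f\equiv0$. The *boundary* of $f$ is $\partial f=\{x:d_f(x)=1\}$.

**Definition 3 (Robustness [2]).** For nonconstant $f$, the instance-based robustness is $r_f(x)=d_f(x)+d_{1-f}(x)$, the distance from $x$ to the opposite class. The model-based robustness is $MR(f)=\mathbb E\,r_f$.

The sample-based robustness of [1], taken over a uniform sample, has expectation $MR(f)$.

For a node $v$ of a read-once BDD, let $d_v$ be the distance to the set accepted from $v$. If $v$ tests $x_i$, then $d_{v^{\pm1}}$ do not depend on $x_i$, and we have the standard recurrence [13]
$$d_v(x)=\min\{d_{v^{x_i}}(x),\ 1+d_{v^{-x_i}}(x)\}.\tag{1}$$

### 2.3 Outline of the method

Section 3 bounds the boundary by induction, splitting the variables into two groups of comparable influence. This bound cannot simply be iterated, because enlarging a set by one flip can increase its width. Section 4 instead gives each node a value measuring the remaining distance, and applies the boundary bound to auxiliary diagrams defined by these values. Section 5 limits how far a diagram with few nodes can move such values.

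## 3 Robustness against One Flip

### 3.1 Setting

Split the variables into groups $X$ and $Y$, and view $f(x,y)$ as a matrix. Induction gives boundary points within each column and within each row. The difficulty is that these may be the same points, as happens for majority.

Suppose that the matrix has only $w$ distinct nonconstant rows. Then most of their probability lies on rows that occur much too often to be covered by the column boundaries that induction requires. These rows contribute new boundary points. The remaining rows cause a loss, which must be recovered in full because the induction has unbounded depth.

### 3.2 Analysis

The following inequality recovers the loss. It will be applied to the column averages of the matrix.

**Lemma 1.** *Let $U,U'$ be independent and identically distributed in $[0,1]$. Put $W=U(1-U)$ and $V=\mathbb EU(1-\mathbb EU)$, so that $V=\mathbb EW+\operatorname{Var}U$. If $\mathbb EW\ge V/3$ and $\operatorname{Var}U\ge V/3$, then*
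$$\tfrac12\,\mathbb E\big(|U-U'|-\tfrac V{108}\big)_+\ \ge\ \operatorname{Var}U+\mathbb E(W-2V)_+ .$$

**Theorem 2.** *If $f$ has vtree width at most $w$, then*
$$\Pr\{x\in\partial f\}\ge\frac{\mu(1-\mu)}{216\,w}.$$
*Consequently, if $f$ is nonconstant, then $\Pr\{r_f(x)=1\}\ge\mu(1-\mu)/(108w)$.*

### 3.3 Application to binary NNs

Call a network *$b$-hierarchical* if it is a rooted tree of modules with the input variables at the leaves, each occurring once. Every module receives at most $b$ bits in total from its children and sends bits only to its parent. Binary convolutional networks with non-overlapping kernels have this form, where $b$ is the largest number of inputs of a neuron.

**Corollary 1.** *Let $f$ be nonconstant. If $f$ is computed by a $b$-hierarchical network, then $\Pr\{r_f=1\}\ge2^{-b}V/108$, whatever the depth, the weights and the number of inputs. If $f$ is computed by a Boolean circuit of treewidth $k$, then $\Pr\{r_f=1\}\ge c_kV$, where $c_k>0$ depends only on $k$.*

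## 4 Robustness against Many Flips

Fix an OBDD of width $w$. Put
$$u=\frac1{2160\,w},\qquad\alpha=\frac{u^2}4,\qquad G(v)=\mathbb E\,e^{\alpha d_v}.$$
Thus $G=1$ at the $1$-leaf and $G=\infty$ at the $0$-leaf.

Let $v$ be a node with $e^u<G(v)<\infty$. Relative to $v$, call a node $v'$ *low* if $G(v')\le e^{-u}G(v)$, *high* if $G(v')\ge e^uG(v)$, and *middle* otherwise. The $1$-leaf is low and the $0$-leaf is high, so every path from $v$ eventually leaves the middle nodes.

If a random path left through a low node about half of the time, then Theorem 2 would let an adversary make this noticeably more likely with one flip. That would contradict the value of $G(v)$, which gives the next lemma.

**Lemma 3.** *The first non-middle node on a random path from $v$ is low with probability less than $1/2-u$.*

This bias makes it exponentially unlikely that a random path descends to the $1$-leaf from a node with large $G$.

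**Theorem 4.** *If $f\not\equiv0$ has an OBDD of width $w$, then*
$$\mathbb E\exp\Big(\frac{d_f(x)}{(4320w)^2}\Big)\le\frac2\mu .$$

Applying Markov's and Jensen's inequalities for $f$ and $1-f$ gives the following.

**Corollary 2.** *If a nonconstant $f$ has an OBDD of width $w$, then for every $k\ge1$,*
$$\Pr\{r_f\ge k\}\le\frac2V\,e^{-k/(4320w)^2}\qquad\text{and}\qquad MR(f)\le(4320w)^2\ln\frac4V .$$

## 5 Robustness and Size

Now consider any read-once BDD, ordered or not, and put $C(v)=\mathbb E\,d_v$. Place a unit mass at the root and process the inner nodes in topological order. Processing a node sends half of its mass to each child.

At any moment, draw two nodes independently from the current mass distribution, and let $Z,Z'$ be their $C$-values. For $0<\theta\le2$, define
$$\Psi=\mathbb E\,e^{-\theta\max(Z,Z')}.$$

**Lemma 5.** *Processing one node multiplies $\Psi$ by at most $1+\theta^3/8$.*

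**Theorem 6.** *If a nonconstant $f$ has a read-once BDD of size $s$, then*
$$\mathbb E\,d_f\le\tfrac32\,s^{1/3}\big(\ln\tfrac1\mu\big)^{2/3}.$$
*In particular, $MR(f)\le2.35\,s^{1/3}$ if $f$ is balanced.*

## 6 Examples

### 6.1 Read-once diagrams

One example serves for all three theorems: a saturating counter, a classical device in finite-memory testing [14].

**Proposition 1.** *For every even $w\ge2$ there is a balanced $f$ with an OBDD of width $w$ and size at most $w^3+1$ such that $\Pr\{r_f\le k\}\le16k/w$ for all integers $k\ge0$. In particular, $MR(f)\ge w/64$.*

*The conjunction $F$ of $\ell$ copies of $f$ on disjoint variables has an OBDD of width $w$ and size at most $\ell(w^3+1)$. It satisfies $\mathbb EF=2^{-\ell}$ and $\mathbb E\,d_F\ge\ell w/128$.*

Hence Theorem 2 has the optimal dependence on $w$, and Theorem 6 has the optimal dependence on both $s$ and $\mu$. The logarithm in Corollary 2 is also necessary.

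### 6.2 Aligned diagrams

Known constructions show that ABDDs behave differently.

**Proposition 2.** *A balanced function with a BDD of size $s$ has $MR\le\sqrt{2s\ln2}$. There are balanced functions with ABDDs of size $s\to\infty$ and $MR=\Omega(\sqrt s/\log^{3/2}s)$. There are also balanced functions with ABDDs of five nodes per layer for which $MR\to\infty$ and $\Pr\{r_f=1\}\to0$.*

## 7 Conclusion

The size and width of a read-once diagram limit the robustness of its function, independently of the number of inputs. Among balanced functions, model-based robustness $R$ costs $\Theta(R^3)$ nodes in a read-once diagram and $R^{2+o(1)}$ nodes in an aligned one. It requires polynomial width in an ordered diagram and only constant width in an aligned one.

These statements concern the uniform distribution, as does the definition of $MR$, and they do not bound robustness on natural data. We leave two questions open. The largest $MR$ of a balanced OBDD of width $w$ lies between the orders $w$ and $w^2$, and we have not determined it. We also do not know whether Theorem 4 extends to vtree width.

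## 8 Appendix

### 8.1 Proof of Lemma 1

We may assume $V>0$. Put $D=|U-U'|$, $K=D(1-D)$ and $a=V/108$. Since $|1-U-U'|\le1-D$,
$$|W-W'|=D\,|1-U-U'|\le K,\tag{2}$$
where $W'=U'(1-U')$.

**Step 1: $\Pr\{K\ge V/12\}\ge V/4$.** Suppose not. Then there is $t\in[0,1]$ such that $K_t=|U-t|(1-|U-t|)$ satisfies $\Pr\{K_t\ge V/12\}<V/4$. As $K_t\le1/4$, we have $\mathbb EK_t\le V/12+V/16$. By (2) with $U'=t$,
$$t(1-t)\ge\mathbb EW-\mathbb EK_t\ge3V/16>V/6 .$$
Hence $1-|U-t|\ge\min(t,1-t)>V/6$ always.

On the event $K_t<V/12$ we must therefore have $|U-t|<1/2$, and so $|U-t|\le2K_t<V/6$. It follows that
$$\operatorname{Var}U\le\mathbb E(U-t)^2\le V^2/36+V/4<V/3,$$
a contradiction.

**Step 2: a pointwise bound.** We claim that
$$(D-a)_+-D^2\ge(K-a)_+-aD .\tag{3}$$
If $K\ge a$, then $D\ge a$ and the left side equals $K-a$. If $K<a$, we need $(D-a)_+-D^2+aD\ge0$. This expression equals $D(a-D)$ when $D\le a$, and $(D-a)(1-D)$ when $D>a$.

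**Step 3: taking expectations.** Since $D\le U(1-U')+U'(1-U)$, we have $\mathbb ED\le2V$. By Step 1,
$$\mathbb E(K-a)_+-\mathbb E(K-V)_+\ge\Big(\frac V{12}-a\Big)\frac V4=2aV\ge a\,\mathbb ED .$$
Combining this with (3), (2) and symmetry gives
$$\mathbb E(D-a)_+-\mathbb ED^2\ge\mathbb E(K-V)_+\ge\mathbb E(|W-W'|-V)_+=2\,\mathbb E(W-W'-V)_+ .$$
By Jensen's inequality in $W'$ and $\mathbb EW'\le V$, the last term is at least $2\,\mathbb E(W-2V)_+$. Finally, $\mathbb ED^2=2\operatorname{Var}U$. ∎

### 8.2 Proof of Theorem 2

Put $\kappa=1/(216w)$. We prove $\Pr(\partial f)\ge\kappa V$ by induction on $n$. We may assume $V>0$.

**Choosing the split.** For a set $X$ of variables, let $J(X)$ be the expected variance of $f$ when the variables outside $X$ are fixed at random. In terms of Fourier coefficients,
$$J(X)=\sum_{S\cap X\ne\emptyset}\hat f(S)^2.$$
So $J$ is subadditive, and it equals $V$ at the root of the vtree. Let $X$ be a minimal node of the vtree with $J(X)\ge V/3$.

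Suppose that $X$ is a single variable. Flipping it changes $f$ with probability $4J(X)$, so $\Pr(\partial f)\ge2J(X)\ge\kappa V$. This includes the base case $n=1$.

Otherwise both children of $X$ have $J<V/3$, so $V/3\le J(X)<2V/3$. In particular, the complement $Y$ of $X$ is nonempty. Write inputs as $(x,y)$, and put
$$U(y)=\mathbb E_xf(x,y),\qquad W=U(1-U).$$
Then $\mathbb EW=J(X)$ and $\operatorname{Var}U=V-J(X)$, so Lemma 1 applies to $U$.

**Counting boundary points.** Let $f_1,\dots,f_m$, with $m\le w$, be the distinct nonconstant functions among the $f(x,\cdot)$. Let $p_j=\Pr_x\{f(x,\cdot)=f_j\}$, and put
$$Z(y)=\sum_jp_j\mathbf 1\{y\in\partial f_j\}.$$

Fix $y$. Flips in $Y$ show that $\Pr_x\{(x,y)\in\partial f\}\ge Z(y)$. Flips in $X$ and the induction hypothesis for $f(\cdot,y)$ show that the same probability is at least $\kappa W(y)$. Therefore
$$\begin{aligned}\Pr(\partial f)&\ge\kappa\,\mathbb EW+\mathbb E(Z-\kappa W)_+\\&\ge\kappa\,\mathbb EW+\mathbb E(Z-2\kappa V)_+-\kappa\,\mathbb E(W-2V)_+ .\end{aligned}\tag{4}$$

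Put $\tilde p_j=(p_j-2\kappa V)_+$. The function $z\mapsto(z-2\kappa V)_+$ is superadditive on $[0,\infty)$. Together with the induction hypothesis for each $f_j$, this gives
$$\mathbb E(Z-2\kappa V)_+\ge\sum_j\tilde p_j\Pr(\partial f_j)\ge\kappa\sum_j\tilde p_j\operatorname{Var}f_j=\frac\kappa2\,\mathbb E\sum_j\tilde p_j|f_j(y)-f_j(y')|,$$
where $y'$ is an independent copy of $y$.

Constant rows do not contribute to $U(y)-U(y')$. So the last sum, which is nonnegative, is also at least
$$\sum_jp_j|f_j(y)-f_j(y')|-2\kappa wV\ \ge\ |U(y)-U(y')|-V/108 .$$
Lemma 1 now yields
$$\mathbb E(Z-2\kappa V)_+\ge\kappa\operatorname{Var}U+\kappa\,\mathbb E(W-2V)_+ .$$
Substituting in (4), we obtain $\Pr(\partial f)\ge\kappa(\mathbb EW+\operatorname{Var}U)=\kappa V$.

The second statement follows because $\{r_f=1\}$ is the disjoint union of $\partial f$ and $\partial(1-f)$. ∎

### 8.3 Proof of Corollary 1

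Form a vtree by replacing each module with a binary tree over its children. The variables under a vtree node affect the output only through some of the at most $b$ bits entering one module. Hence the vtree width is at most $2^b$.

For circuits of treewidth $k$, Lemma 1 of [12] gives a vtree with at most $2^{(k+2)2^{k+1}}$ subfunctions at every node. In both cases, apply Theorem 2. ∎

### 8.4 Proof of Lemma 3

Renumber the variables so that $v$ tests $x_1$ and the following layers test $x_2,x_3,\dots$. Let $g(x)=1$ if the first non-middle node on the path of $x$ from $v$ is low, and let $g(x)=0$ otherwise. Put $q=\mathbb Eg$.

Replacing low nodes by the $1$-leaf and high nodes by the $0$-leaf gives an OBDD of width $w$ for $g$. By Theorem 2,
$$\Pr\{d_g\le1\}\ge q+10u\,q(1-q).\tag{5}$$

**A stopping time.** For a string $y\in\{-1,1\}^t$ we use three terms.

- It is *alive* if its path from $v$ visits only middle nodes, including the endpoint.
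- It is *winning* if its prefix of length $t-1$ is alive and its path ends at a low node.
- It is a *candidate at time $t$* if it is within distance one of $(x_1,\dots,x_t)$.

Let $T$ be the first time at which some candidate is winning or no candidate is alive. The empty string is alive and the leaves are not middle, so $T$ exists and $T\ge1$. It is a stopping time, so the bits after $x_T$ are uniform given $x_1,\dots,x_T$.

Call it a *success* if some candidate is winning at time $T$, and let $q'$ be the probability of success. If $g(y)=1$ for some $y$ with $dis(x,y)\le1$, then the prefixes of $y$ are candidates and stay alive until one of them wins. So success occurs, and $q'\ge\Pr\{d_g\le1\}$.

**Bounding $G(v)$.** Condition on $x_1,\dots,x_T$.

On success, a candidate leads to a low node $v'$, so $d_v(x)\le1+d_{v'}(x)$. The function $d_{v'}$ depends only on the bits after $x_T$. Hence the conditional expectation of $e^{\alpha d_v}$ is at most $e^\alpha G(v')\le e^{\alpha-u}G(v)$.

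On failure, some candidate was alive at time $T-1$. It leads to a middle node $v'$, and again $d_v(x)\le1+d_{v'}(x)$. The only conditioned bit on which $d_{v'}$ can depend is $x_T$, and changing this bit changes $d_{v'}$ by at most one. Hence the conditional expectation is at most $e^{2\alpha}G(v')\le e^{2\alpha+u}G(v)$.

Average the two cases and divide by $G(v)$. With $z'=2q'-1$, we get
$$1\le e^{2\alpha}\big(q'e^{-u}+(1-q')e^u\big)=e^{2\alpha}(\cosh u-z'\sinh u).$$
On the other hand, $\cosh u\le1+u^2$ and $\sinh u\ge u$ give
$$e^{2\alpha}(\cosh u-2u\sinh u)\le e^{u^2/2}(1-u^2)<1 .\tag{6}$$
Therefore $z'<2u$.

Let $z=2q-1$. By (5), $z'\ge z+5u(1-z^2)$. The right side is increasing on $[-1,1]$, and at $z=-2u$ it equals $3u-20u^3>2u$. So $z<-2u$, that is, $q<1/2-u$. ∎

### 8.5 Proof of Theorem 4

Let $h(v)$ be the probability of acceptance from $v$. We show that $h(v)\le e^u/G(v)$, by induction from the leaves. This is clear if $G(v)\le e^u$. It is also clear if $G(v)=\infty$, since then $h(v)=0$.

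Otherwise, let $v^*$ be the first non-middle node on a random path from $v$, and let $q$ be the probability that it is low. If $v^*$ is high, then $G(v^*)\ge e^uG(v)$. If it is low, then its predecessor $v'$ is middle and $d_{v'}\le1+d_{v^*}$ by (1). In that case $G(v^*)\ge e^{-\alpha-u}G(v)$.

By the induction hypothesis, Lemma 3 and (6),
$$\begin{aligned}h(v)=\mathbb E\,h(v^*)&\le\frac{e^u}{G(v)}\big(qe^{u+\alpha}+(1-q)e^{-u}\big)\\&\le\frac{e^u}{G(v)}\,e^\alpha(\cosh u-2u\sinh u)\le\frac{e^u}{G(v)} .\end{aligned}$$
At the root this says $\mathbb Ee^{\alpha d_f}\le e^u/\mu\le2/\mu$, where $\alpha=(4320w)^{-2}$. ∎

### 8.6 Proof of Lemma 5

Let the processed node $v$ have mass $m$ and value $c=C(v)$. If $c=\infty$, then both children have value $\infty$ and $\Psi$ does not change. So assume $c<\infty$, and let $c_1\le c_2$ be the values of the children.

By (1), $c\le(c_1+c_2)/2$ and $c\le c_1+1/2$. Hence $\delta=(c-c_1)_+$ satisfies
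$$\delta\le1/2,\qquad c_1\ge c-\delta,\qquad c_2\ge c+\delta .$$
Lowering values can only increase $\Psi$, so we may assume that the two halves of the mass move to the values $c\pm\delta$.

Put $a=\theta\delta\le1$, and let $F=\Pr\{Z\le c\}$ before the step. The pairs of draws that involve $v$ are of three kinds.

- Both draws are at $v$, which has probability $m^2$. The average contribution changes by $e^{-\theta c}(\frac14e^a+\frac34e^{-a}-1)=e^{-\theta c}(\cosh a-1-\frac12\sinh a)$.
- One draw is at $v$ and the other is at a different node of value at most $c$, which has probability $2m(F-m)$. The average contribution grows by at most $e^{-\theta c}(\cosh a-1)$.
- One draw is at $v$ and the other has value above $c$. The maximum cannot decrease, so the contribution does not grow.

For $0\le a\le1$ we have $\cosh a-1\le0.6a^2$ and $\sinh a\ge a$. Summing the three cases and then maximizing over $m$, we get
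$$\Delta\Psi\le e^{-\theta c}\big(1.2\,mFa^2-\tfrac12m^2a\big)\le0.72\,a^3F^2e^{-\theta c}.$$
Since $\Psi\ge F^2e^{-\theta c}$ and $a\le\theta/2$, this is at most $\theta^3\Psi/8$. ∎

### 8.7 Proof of Theorem 6

Initially $\Psi=e^{-\theta\,\mathbb Ed_f}$. At the end, mass $\mu$ has value $0$ and the rest has value $\infty$, so $\Psi=\mu^2$. With $L=\ln(1/\mu)$, Lemma 5 gives
$$\mathbb E\,d_f\le\frac{2L}\theta+\frac{s\theta^2}8 .$$

An accepting path tests at most $s$ variables, so $\mu\ge2^{-s}$ and $L\le s$. We may therefore take $\theta=2(L/s)^{1/3}$, which gives $\mathbb Ed_f\le\frac32s^{1/3}L^{2/3}$.

For balanced $f$, add the bounds for $f$ and $1-f$, and note that $3(\ln2)^{2/3}<2.35$. ∎

### 8.8 Proof of Proposition 1

Let $n=w^2+1$. The states are the $w$ odd integers in $I=[-(w-1),w-1]$. Put $c_1=x_1$, and let $c_t$ be the point of $I$ nearest to $c_{t-1}+2x_t$. Let $f(x)=1$ exactly when $c_n>0$.

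The function $f$ is balanced by symmetry, and it has the stated width and size. One flip changes $c_n$ by at most $4$. So $r_f\le k$ implies $|c_n|<4k$, which leaves at most $4k$ states.

Let $\phi$ be the map from the odd integers to the states that fixes every state and is invariant under reflection about $w$ and about $-w$. The chain $(c_t)$ has the same transition probabilities as the image under $\phi$ of the walk with steps $\pm2$. Hence $c_n$ is distributed as
$$\phi(x_1+4B-2w^2),\qquad B\sim\mathrm{Bin}(w^2,1/2),$$
with $B$ independent of $x_1$.

The preimage of a state consists of two residue classes modulo $4w$. Given $x_1$, these confine $B$ to at most two classes modulo $w$. By unimodality, each such class has probability at most $1/w+\max_j\Pr\{B=j\}\le2/w$.

Thus each state has probability at most $4/w$, and $\Pr\{r_f\le k\}\le16k/w$. Taking $k=\lfloor w/32\rfloor$ gives $MR(f)\ge(k+1)/2\ge w/64$.

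For $F$, connect the $\ell$ diagrams in series. The distance $d_F$ is the sum of the distances for the copies, and $\mathbb Ed_f=MR(f)/2$ by symmetry. ∎

### 8.9 Proof of Proposition 2

If $f$ has a BDD of size $s$, then $d_f$ is a $1$-Lipschitz function of at most $s$ variables. The bounded differences inequality [17] gives
$$\tfrac12=\Pr\{d_f=0\}\le e^{-2(\mathbb Ed_f)^2/s}.$$
The same holds for $1-f$, which proves the upper bound.

For odd $n$, majority is balanced and has $r_f(x)=(|\sum_ix_i|+1)/2$. Hence $MR=\Theta(\sqrt n)$ and $\Pr\{r_f=1\}=O(1/\sqrt n)$. Majority has an oblivious branching program of size $O(n\log^3n)$ [16], and one of width five [15]. Oblivious programs are layered and test one variable per layer, so both are ABDDs. ∎
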